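# A short proof that Dreves' algorithm computes all solutions of linear generalized Nash equilibrium problems with bounded feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves (2017) gave an algorithm for the entire solution set of a linear generalized Nash equilibrium problem with bounded feasible set. We give a short, self-contained proof of its correctness. One sign argument, applied to a minimal set of constraints that excludes all descent directions, replaces both linear programming duality and Carathéodory's reduction. The proof applies to the published algorithm if all cost vectors are nonzero. It covers zero cost vectors as well once the empty index set is admitted, and an example shows that the published statement needs such a correction.

**Keywords** Linear generalized Nash equilibrium problem · Entire solution set · Minimal blocking set · Radon partition

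## 1 Introduction

A generalized Nash equilibrium problem often has infinitely many solutions, and choosing among them requires a description of the whole solution set. This note concerns linear generalized Nash equilibrium problems (LGNEPs), in which player $\nu\in\{1,\dots,N\}$ solves

$$\min_{x^\nu}\ \langle c^\nu,x^\nu\rangle\quad\text{s.t.}\quad A^{\nu\nu}x^\nu+\sum_{\mu\ne\nu}A^{\nu\mu}x^\mu\le b^\nu,$$

with $A^{\nu\mu}\in\mathbb R^{m_\nu\times n_\mu}$, $b^\nu\in\mathbb R^{m_\nu}$ and $c^\nu\in\mathbb R^{n_\nu}$. The constraints need not be shared. Stacking all $m=\sum_\nu m_\nu$ constraints on the $n=\sum_\nu n_\nu$ variables gives the feasible set

$$X:=\{x\in\mathbb R^n\mid Ax\le b\}.$$

A point $x\in X$ is a solution if each $x^\nu$ is optimal for player $\nu$ when the other players' variables are fixed.

For bounded $X$, Dreves (2017, Theorem 1) states that a finite algorithm returns the solution set as a union of convex hulls of vertices of $X$. His proof obtains multipliers from linear programming duality and shrinks their supports by Carathéodory's reduction. It then passes to smallest supports and invokes the representation of a polytope by its vertices. Choi et al. (2024, Theorems 3.3 and 3.4) also use multipliers followed by Carathéodory's theorem, in order to decompose the KKT set of games with quasi-linear constraints. Feinstein and Rudloff (2021) compute all equilibria of linear games by a different method, based on vector optimization. We know of no proof of Dreves' theorem other than the original one.

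Our proof makes the minimal choice first, before any multipliers exist. We take a minimal set of active constraints that excludes every descent direction of a player. Splitting one linear relation by signs shows that the corresponding rows are linearly independent, and the multipliers then come from linear algebra. Neither a duality theorem nor a reduction of supports is needed.

The ingredients are classical. The sign splitting is the device from Radon's (1921) proof of Helly's theorem. The idea of reaching Farkas' lemma through minimally infeasible systems appears in Conforti et al. (2007) and in Matoušek and Gärtner (2007, Chapter 6). The geometric content of our Lemma 2 is part of the fundamental theorem of linear inequalities, see Schrijver (1986, Theorem 7.1), and our last step is the usual argument that a polytope is generated by its vertices. The contribution is the shorter route to Dreves' theorem. None of these results is assumed below.

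We use the following notation. The set $R_\nu\subseteq\{1,\dots,m\}$ consists of the row indices of $A$ that belong to player $\nu$, and we label the rows of $A^{\nu\nu}$ by $R_\nu$ too. The subscript $J\bullet$ selects the rows with labels in $J$. For $x\in X$ we put

$$I(x):=\{i\mid A_{i\bullet}x=b_i\},\qquad I_\nu(x):=I(x)\cap R_\nu .$$

We write $\operatorname{vert}(X)$ for the set of vertices (extreme points) of $X$, $\operatorname{conv}$ for the convex hull, and $e_j$ for a unit vector.

Section 2 contains the algorithm and the proof. Section 3 gives two examples, and Sect. 4 concludes.

## 2 The algorithm and its correctness

A *descent direction* of player $\nu$ is a vector $d\in\mathbb R^{n_\nu}$ with $\langle c^\nu,d\rangle<0$. We call $J\subseteq R_\nu$ *blocking* for this player if

$$A^{\nu\nu}_{J\bullet}\,d\le0\quad\Longrightarrow\quad\langle c^\nu,d\rangle\ge0. \tag{1}$$

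Supersets of blocking sets are blocking. A blocking set is *minimal* if none of its proper subsets is blocking.

**Lemma 1** *A point $x\in X$ solves the LGNEP if and only if $I_\nu(x)$ is blocking for every player $\nu$.*

*Proof* If $d$ violates (1) for $J=I_\nu(x)$, then for small $t>0$ the strategy $x^\nu+td$ is feasible for player $\nu$ and cheaper than $x^\nu$. Conversely, if $y$ is a feasible and cheaper strategy, then $d=y-x^\nu$ violates (1) for $J=I_\nu(x)$. □

We now recall the algorithm.

**Algorithm 1** (Dreves 2017, with the empty index set admitted)

**(S.1)** For each player $\nu$, start with $P^\nu=\emptyset$ and run through the sets $J_\nu\subseteq R_\nu$ with $|J_\nu|\le n_\nu$, in any order. Skip $J_\nu$ if a proper subset of it is already in $P^\nu$. Otherwise add $J_\nu$ to $P^\nu$ if

$$(A^{\nu\nu}_{J_\nu\bullet})^\top\lambda=-c^\nu \tag{2}$$

has a solution $\lambda\ge0$.

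**(S.2)** For each $J=(J_1,\dots,J_N)\in P^1\times\dots\times P^N$, determine

$$V(J):=\{v\in\operatorname{vert}(X)\mid J_1\cup\dots\cup J_N\subseteq I(v)\}.$$

**(S.3)** Keep one copy of each inclusion-maximal set $V(J)$, and return the union $S$ of their convex hulls.

**Remark 1** The published algorithm also requires $|J_\nu|\ge1$. For $J_\nu=\emptyset$, equation (2) reads $0=-c^\nu$. Hence the two versions are identical if all cost vectors are nonzero. Otherwise the published version can miss solutions, and Example 2 determines exactly which ones.

All three steps range over finite sets, so the algorithm terminates. The next lemma identifies what (S.1) finds.

**Lemma 2** *Every member of $P^\nu$ is blocking for player $\nu$, and every minimal blocking set for this player belongs to $P^\nu$.*

*Proof* If $\lambda\ge0$ solves (2) and $A^{\nu\nu}_{J_\nu\bullet}d\le0$, then $\langle c^\nu,d\rangle=-\lambda^\top A^{\nu\nu}_{J_\nu\bullet}d\ge0$. This proves the first assertion.

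Let $J$ be a minimal blocking set. If $J=\emptyset$, then $c^\nu=0$ and $J\in P^\nu$. Otherwise put $B:=A^{\nu\nu}_{J\bullet}$. By minimality, for each $j\in J$ there is a descent direction $d_j$ with

$$(Bd_j)_i\le0\qquad\text{for all } i\in J\setminus\{j\}. \tag{3}$$

We claim that the vectors $Bd_j$ are linearly independent. If not, there is a relation $\sum_{j\in J}t_jBd_j=0$ in which $K:=\{j\mid t_j>0\}$ is nonempty. Then $d:=\sum_{j\in K}t_jd_j$ is a descent direction, and

$$Bd=\sum_{j\in K}t_j\,Bd_j=\sum_{j\in J\setminus K}|t_j|\,Bd_j .$$

By (3), the first sum is nonpositive in the components outside $K$, and the second is nonpositive in the components in $K$. Thus $Bd\le0$, contradicting (1).

Hence $B$ has full row rank $|J|$, and in particular $|J|\le n_\nu$. Applying (1) to $\pm d$ for $d\in\ker B$ shows that $c^\nu\perp\ker B$. So $B^\top\lambda=-c^\nu$ has a solution $\lambda$, which is unique. For $j\in J$ choose $d$ with $Bd=-e_j$. Then $\lambda_j=\langle c^\nu,d\rangle\ge0$ by (1). Finally, (S.1) does not skip $J$, because its proper subsets are not blocking and therefore never enter $P^\nu$. Thus $J\in P^\nu$. □

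**Theorem 1** *If $X$ is bounded, then the output $S$ of Algorithm 1 is the solution set of the LGNEP.*

*Proof* Every blocking set contains a minimal one. By Lemma 2, a subset of $R_\nu$ is therefore blocking if and only if it contains a member of $P^\nu$. By Lemma 1, the solution set is the union of the convex sets

$$F(J):=\{x\in X\mid J_1\cup\dots\cup J_N\subseteq I(x)\},\qquad J\in P^1\times\dots\times P^N .$$

The deletions in (S.3) do not change the union of the sets $\operatorname{conv}V(J)$. So it suffices to prove $F(J)=\operatorname{conv}V(J)$, where "$\supseteq$" holds by convexity.

Suppose there is an $x\in F(J)\setminus\operatorname{conv}V(J)$, and choose one with $|I(x)|$ largest. Since $x$ is not a vertex, $x\pm d\in X$ for some $d\ne0$, which forces $A_{I(x)\bullet}d=0$. As $X$ is bounded, the line $x+\mathbb Rd$ meets $X$ in a segment $[y,z]$. The constraints in $I(x)$ are active on the whole line. At each endpoint a further constraint is active, since otherwise the segment could be prolonged. So $y,z\in F(J)$, and the choice of $x$ gives $y,z\in\operatorname{conv}V(J)$. But then $x\in[y,z]\subseteq\operatorname{conv}V(J)$, a contradiction. □

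We add three comments on the proof.

- The original argument quotes linear programming duality and then proves Carathéodory's reduction by an iteration (Dreves 2017, Lemmas 1 and 2). To make it self-contained one must add a proof of Farkas' lemma. A short one, such as that of Kager (2022), establishes that finitely generated cones are closed and then uses a nearest point. Lemma 2 replaces all of these steps, and its proof contains no iteration, limit or separation argument.
- The original argument also quotes the vertex representation of $X$ and then checks which constraints are active at the vertices used. The last paragraph above proves the one statement that is needed. It is the only place where boundedness enters.
- System (2) is uniquely solvable for every minimal blocking set. Hence Theorem 1 remains true for an implementation that computes just one solution of (2) and tests its sign. Moreover, the proof never uses that the sets $R_\nu$ are disjoint, so shared constraints may be listed only once.

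## 3 Examples

The first example illustrates Lemma 2, and the second justifies Remark 1.

**Example 1** In Dreves (2017, Example 1), the first player has $c^1=(-1,-2)^\top$. At the solution $(0,11,8)$, his constraints $1,2,3$ are active, and the corresponding rows of $A^{11}$ are $(1,2)$, $(3,2)$ and $(-1,0)$. The minimal blocking subsets are $\{1\}$ and $\{2,3\}$. For the latter we have

$$B=\begin{pmatrix}3&2\\-1&0\end{pmatrix}\quad\text{and may take}\quad d_2=\begin{pmatrix}1\\0\end{pmatrix},\quad d_3=\begin{pmatrix}-1\\1\end{pmatrix}.$$

The images $Bd_2=(3,-1)^\top$ and $Bd_3=(-1,1)^\top$ satisfy (3) and are linearly independent. The matrix $B$ maps $(0,-\tfrac12)^\top$ and $(1,-\tfrac32)^\top$ to the two negative unit vectors. The inner products of these two directions with $c^1$ are the multipliers $\lambda_2=1$ and $\lambda_3=2$.

**Example 2** Consider the game

$$\min_{x^1}\ -x^1\quad\text{s.t.}\quad 0\le x^1\le1,\qquad\qquad\min_{x^2}\ 0\cdot x^2\quad\text{s.t.}\quad 0\le x^2\le1 .$$

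Its solution set is $\{1\}\times[0,1]$. Under the published restriction $|J_\nu|\ge1$, the family $P^2$ consists of the two singletons, and the output is only $\{(1,0),(1,1)\}$. Algorithm 1 has $\emptyset\in P^2$ and returns the whole segment.

The loss can be described for every LGNEP with bounded $X$. Under the published restriction, if $c^\nu=0$, then $P^\nu$ contains all singletons in $R_\nu$ but not the empty set. So $I_\nu(x)$ contains a member of $P^\nu$ exactly when $I_\nu(x)\ne\emptyset$. The families of the players with nonzero cost are unchanged, and the identity $F(J)=\operatorname{conv}V(J)$ holds for arbitrary index sets. Therefore the published version returns precisely those solutions at which every player with zero cost vector has an active constraint.

## 4 Conclusions

For an LGNEP with bounded feasible set, the correctness of Dreves' algorithm rests on two facts. Minimal blocking sets have linearly independent rows, and each face of a polytope is the convex hull of its vertices. Both were proved here in a few lines. This yields the published theorem for nonzero cost vectors, and for arbitrary cost vectors once the empty index set is admitted.
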